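# From Fluctuating Input to Criticality – Identifiability of Branching Processes from Randomly Subsampled Spikes

Claude

*Autonomous unpublished manuscript*

## Abstract

The distance of a neuronal circuit from criticality has to be inferred from an unknown fraction of its spikes, without knowledge of its input or its generation time. For the pumped branching process in a steady state this is impossible, even from the complete law of the recorded spike train. This article shows that fluctuations of the input, usually treated as a source of bias, remove the obstruction. Throughout, the circuit is a single population, spikes are recorded independently, and the circuit does not act back on its rates.

First, the input, branching, extinction and background rates of a pumped branching process, and its recording probability, are allowed to be dependent random functions of time that are continuously differentiable and obey deterministic bounds. The law of the spike times determines their joint law if, almost surely, the ratio of input rate to branching rate is constant on no interval. When the recording probability is below one, this condition is also necessary. Second, the offspring law is allowed to be any time-independent subcritical law that has a mean delay density and can produce two offspring. The law of the spike times then determines the offspring law, a constant recording probability and the unknown bounded input in two cases: a deterministic departure from constant input, and, under exponential moment conditions, a stationary band-limited input with infinitely many frequencies. No time bins are used.

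## I. Introduction

Branching processes are the standard reference model for neuronal avalanches [1], and the question usually put to a recording is how close the branching is to critical. Pausch [2] proposed to answer it directly from spike times. He modelled the circuit by a continuous-time branching process with immigration, the *pumped branching process*, and read its parameters from moment ratios of the inter-spike interval. He found in simulations that subsampling shifts the result. He also asked whether a change of brain state alters the input or the degree of criticality, and whether observing the transition allows these parameters to be extracted.

Existing methods rely on at least one of the following assumptions.

1. *The generation time is known.* The estimator of Wilting and Priesemann [3] is invariant under subsampling, but it measures an autocorrelation time. A time step is needed to convert this into a branching parameter [2].
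2. *All spikes are recorded.* This underlies the moment-ratio map of [2]. It also underlies the recent work of Jung and Lee [4], who prove generic local identifiability of two- and three-dimensional Hawkes processes with a latent input.
3. *The input is constant or can be subtracted.* A varying input can imitate criticality [5,6]. De Heuvel et al. [7] remove an input that repeats across trials, and recover the autocorrelation time.

There are good reasons to expect that such assumptions are unavoidable. Clifford and Wei [8] showed that the death times of a stationary birth-death process with immigration have exactly the law of a Poisson process with random rate. Petrillo [9] has settled the corresponding question for Hawkes processes. In phylogenetics, time-dependent birth and death rates are not identifiable even from a dated tree of the survivors [10], and a recent remedy uses additional data on hidden births [11].

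This article shows that all three assumptions can be dropped together, provided that the input fluctuates with some regularity. Theorem 1 gives the exact condition for pumped branching when every rate is random and time-dependent. Theorem 2 shows that the effect does not depend on binary branching or on exponential lifetimes. A quantity is called *determined* if any two systems in the stated class whose recorded spike trains have the same law agree on it.

Sec. II treats pumped branching and Sec. III general offspring laws. Sec. IV draws the consequences for recordings, and Sec. V concludes. Two technical derivations are given in the appendices.

## II. Pumped branching in a fluctuating environment

### A. Model

Particles represent active neurons. On a window $[0,T]$, particles are created spontaneously at rate $\gamma(t)$. Each particle creates another at rate $\beta(t)$ and goes extinct at rate $\mu(t)$. Every creation is a spike, and it is recorded independently with probability $p(t)$. The electrode also picks up background spikes at Poisson rate $\nu(t)$. Only the unlabelled times of the recorded spikes are observed.

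The *environment* $\Theta=(\gamma,\beta,\mu,p,\nu)$ and the initial particle number $N_0$ are random and may depend on each other in any way. The dynamics above hold conditionally on them. It is assumed that, for some constant $K$:

- the five functions are continuously differentiable, with $C^1$ norms at most $K$;
- $\gamma,\nu\ge0$, $\ \beta,\mu,p\ge 1/K$ and $p\le1$;
- $\mathbb E[e^{N_0/K}]\le K$.

The constant need not be known. Neither stationarity nor subcriticality is assumed, and $N_0$ accounts for an arbitrary past.

In the notation of [2], $s=\beta+\mu$, $r=\mu-\beta$ and $q_2=\beta$. The *degree of criticality* is $r/s$, and the *clustering coefficient* is
$$\alpha=\gamma/\beta .$$
The following combinations are also used:
$$c=p\beta,\qquad b=\mu c,\qquad a=r-\dot c/c,\qquad \kappa=s+\dot c/c .$$

### B. Generating functional

The law of the recorded spike train is encoded in
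$$G[u]=\mathbb E\prod_{\text{recorded }\tau}\bigl(1+u(\tau)\bigr),$$
where $u$ runs over continuous functions with values in $[-1,0]$ [12].

**Lemma 1.** *Let $\zeta$ solve*
$$-\dot\zeta=u-a\zeta+b\zeta^2,\qquad \zeta(T)=0. \tag{1}$$
*Then $G[u]=\mathbb E\,W[u]$, where*
$$\ln W[u]=-\bigl(N_0+\alpha(0)\bigr)\ln\bigl(1-c(0)\zeta(0)\bigr)+\int_0^T\bigl[\nu u+\alpha b\zeta-\dot\alpha\ln(1-c\zeta)\bigr]dt. \tag{2}$$

The derivation, in Appendix A, starts from the classical Riccati equation for time-dependent birth and death [13]. The significant feature of Eq. (2) is that, apart from the initial term, $c$ occurs separately from $a$ and $b$ only where it is multiplied by $\dot\alpha$.

### C. Steady state

Let all rates be constant, with $r>0$ and $\nu=0$. The steady state is negative binomial, $\mathbb E[z^{N_0}]=(r/(\mu-\beta z))^\alpha$ [2]. Eq. (2) gives
$$G[u]=\bigl(1-b\zeta(0)/r\bigr)^{-\alpha}\exp\Bigl(\alpha b\int_0^T\zeta\,dt\Bigr).$$
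Up to time reversal, this is the representation of Clifford and Wei [8]. It depends only on $\alpha$, $r$ and $4b=p(s^2-r^2)$. The recorded spike train therefore has exactly the law of a fully recorded one whose time scale $\hat s$ satisfies
$$(\hat s/r)^2-1=p\,\bigl[(s/r)^2-1\bigr]. \tag{3}$$

As $p$ varies, every degree of criticality in $(0,r/\hat s]$ produces the same data. For example, the value $0.13125$ fitted in [2] to data set ec016.448 corresponds to $r/s\approx0.013$ if one spike in a hundred is recorded.

### D. Away from the steady state

What survives of this ambiguity when the rates move? Let $\mathcal V$ be the event that $\alpha$ is constant on no subinterval of $[0,T]$.

**Theorem 1.** *Consider systems that satisfy the assumptions of Sec. II A.*

*(i) The measure $P\bigl(\{(\Theta,N_0)\in\cdot\,\}\cap\mathcal V\bigr)$ is determined. In particular, if $P(\mathcal V)=1$, the joint law of $N_0$ and the paths of $\gamma,\beta,\mu,p,\nu$ is determined, and with it the law of the path of $r/s$.*

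*(ii) If $P(\mathcal V)<1$ and almost surely $p<1$ throughout the window, there is another system with the same law of recorded spikes and a different law of the path of $r/s$.*

The difficulty in (i) is that $G$ is an average over environments. It is not a Laplace transform of $\Theta$, because $\zeta$ depends on $\Theta$. The proof constructs variations of the test function that the quadratic equation (1) cannot detect but the logarithm in Eq. (2) can. In these directions $G$ becomes a Laplace transform.

#### 1. Rapidly switching test functions

Put $w=1/c-\zeta$. Then Eq. (1) reads
$$\dot w=u+\Pi_t(w),\qquad w(T)=\frac1{c(T)},\qquad \Pi_t(w)=\frac1p-\kappa w+bw^2. \tag{4}$$

Replace $u$ by $u+\dot e$, where $e$ switches rapidly between the five levels $0,\delta,\dots,4\delta$, and write $w=v+e$. In the limit of fast switching, only the local fractions of time spent at each level matter. This is the method of relaxed controls [14], applied here to a test function.

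To parametrise the fractions, let $Df(v)=f(v)-f(v+\delta)$. For measurable functions $\sigma=(\sigma_1,\dots,\sigma_4)$ with $\|\sigma_k\|_\infty<1/100$, define
$$\langle f\rangle(v)=\frac15\sum_{j=0}^4f(v+j\delta)+\sum_{k=1}^4\sigma_k(t)\,D^kf(v).$$
This is an average of the values $f(v+j\delta)$ with positive weights $\pi_j(t)$. The mean level is $\bar e=(2-\sigma_1)\delta$. The averaged forms of Eqs. (4) and (2) are
$$\dot v=u+\langle\Pi_t\rangle(v),\qquad v(T)=1/c(T), \tag{5}$$
$$\begin{aligned}\ln W[u,\sigma]={}&-\bigl(N_0+\alpha(0)\bigr)\ln\bigl(c(0)v(0)\bigr)\\&+\int_0^T\Bigl[\nu u-\dot\nu\bar e+\alpha\mu-\alpha b(v+\bar e)-\dot\alpha\bigl(\ln c+\langle\ln\rangle(v)\bigr)\Bigr]dt.\end{aligned} \tag{6}$$

Fix two systems with the same law of recorded spikes, and a constant $K$ that is valid for both.

**Lemma 2.** *There is $\varepsilon>0$, depending only on $K$ and $T$, such that the following holds for $\delta=\varepsilon/5$, all continuous $u$ with $\|u\|_\infty<\varepsilon$ and all $\sigma$ as above. The solution $v$ exists on $[0,T]$ and lies between positive constants. The weight $W[u,\sigma]$ is continuous in $(u,\sigma)$ for the uniform norm and is at most a constant times $e^{N_0/K}$. Its expectation is the same for the two systems.*

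The proof is in Appendix B.

#### 2. Third and fourth differences

Since $\Pi_t$ is quadratic,
$$D\Pi_t=\delta(\kappa-2bv-b\delta),\qquad D^2\Pi_t=2b\delta^2,\qquad D^3\Pi_t=D^4\Pi_t=0. \tag{7}$$
Hence $v$ does not depend on $\sigma_3$ or $\sigma_4$, *in any environment*. On the other hand, Frullani's integral gives
$$-D^k\ln v=L_k(v):=\int_0^\infty e^{-vy}\bigl(1-e^{-\delta y}\bigr)^k\frac{dy}y>0 .$$
It follows that
$$W[u,\sigma]=W[u,(\sigma_1,\sigma_2,0,0)]\,\exp\int_0^T(\sigma_3A_3+\sigma_4A_4)\,dt,\qquad A_k=\dot\alpha\,L_k(v). \tag{8}$$

Fix $u,\sigma_1,\sigma_2$. The functions $A_3$ and $A_4$ are continuous and uniformly bounded. By Lemma 2 and Eq. (8), their Laplace functional under the finite measure $W[u,(\sigma_1,\sigma_2,0,0)]\,dP$ is the same near zero for the two systems. So their joint law on $C[0,T]^2$ under this measure is the same. From now on $\sigma_3=\sigma_4=0$.

#### 3. Reading the rates from one path

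Call $(\sigma_1,\sigma_2)$ *marked* if both functions have one-sided limits everywhere, and each jumps at a dense set of times at which the other is continuous. Fix a marked pair. The event $\mathcal V$ can be read from $A_3$, since it says that $A_3$ vanishes on no interval. On $\mathcal V$, the pair $(A_3,A_4)$ also yields
$$\Xi=(\dot\alpha,\beta,\mu,p),$$
in three steps.

First, $L_4(v)/L_3(v)$ is the mean of $1-e^{-\delta y}$ under the probability density proportional to $e^{-vy}(1-e^{-\delta y})^3/y$. Its derivative in $v$ is $-\operatorname{Cov}(y,1-e^{-\delta y})<0$. Thus $A_4/A_3$ gives $v$ on the dense set where $A_3\ne0$, and continuity gives $v$ everywhere. Then $\dot\alpha=A_3/L_3(v)$.

Second, $v$ has one-sided derivatives everywhere. By Eqs. (5) and (7), where only $\sigma_2$ jumps, $\dot v$ jumps by $2b\delta^2$ times the jump of $\sigma_2$. This gives the continuous function $b$ on a dense set, hence everywhere. In the same way the jumps of $\sigma_1$ give $\kappa-2bv-b\delta$, and so $\kappa$. The only remaining unknown in Eq. (5) is $1/p$.

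Third, $\Pi_t$ is now known, and $1/c$ is the solution of $\dot w=\Pi_t(w)$ with $w(T)=v(T)$. Finally $\beta=c/p$ and $\mu=b/c$.

The map $\Xi\mapsto(A_3,A_4)$ is thus a continuous injection on the Borel set of admissible $\Xi\in C\times(C^1)^3$ for which $\dot\alpha$ vanishes on no interval. It is the same map for both systems. By the Lusin–Souslin theorem, a continuous injection from a Borel subset of a Polish space into a Polish space has a Borel image and a Borel inverse [15].

Consequently the law of $\Xi$ under
$$\mathbf 1_{\mathcal V}\,W[u,\sigma]\,dP \tag{9}$$
is the same for both systems. Every continuous pair $(\sigma_1,\sigma_2)$ is a uniform limit of marked pairs. By Lemma 2 and dominated convergence, the conclusion holds for continuous pairs as well.

#### 4. Input level, background and initial state

Let $v_0$ and $W_0$ correspond to $u=0$, $\sigma=0$, and put $dQ=\mathbf 1_{\mathcal V}W_0\,dP$. Take $\sigma_1=0$ and $\sigma_2$ continuous. Inserting $\alpha(t)=\alpha(0)+\int_0^t\dot\alpha$ in Eq. (6) gives
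$$\frac{W[u,\sigma]}{W_0}=\Gamma\,\exp\Bigl(N_0\,y_1+\alpha(0)\,y_2+\int_0^T\nu u\,dt\Bigr), \tag{10}$$
$$y_1=\ln\frac{v_0(0)}{v(0)},\qquad y_2=y_1+\int_0^Tb\,(v_0-v)\,dt .$$
Here $\Gamma>0$, $y_1$ and $y_2$ depend only on $\Xi$, $u$ and $\sigma_2$.

By the statement about (9), the two systems have the same law of $\Xi$ under $Q$. They also have the same conditional $Q$-expectation of (10) given $\Xi$. For almost every $\Xi$, this holds simultaneously for a countable dense set of $(u,\sigma_2)$, and then for all of them by dominated convergence.

Fix such a $\Xi$. Choose any small $u$, and any $v$ that is $C^1$-close to $v_0$ with $v(T)=v_0(T)$. Since $D^2\Pi_t=2b\delta^2>0$, Eq. (5) can be solved for a small continuous $\sigma_2$ that produces this $v$. Therefore $(y_1,y_2,u)$ ranges over a full neighbourhood of zero in $\mathbb R^2\times C[0,T]$.

The conditional Laplace functionals of $(N_0,\alpha(0),\nu)$ thus agree near zero, and so do the conditional laws. Hence $(\Theta,N_0)$ has the same law under $Q$ in both systems. Dividing by $W_0$, which is a fixed positive function of $(\Theta,N_0)$, proves (i).

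#### 5. Necessity

Under the assumptions of (ii), there are an open interval $I$ with closure in $(0,T)$ and a number $\eta>0$ such that, with positive probability, $\alpha$ is constant and $p\le1-\eta$ on $I$. Take a smooth function $\chi$ that is $C^2$-close to $1$ and equals $1$ outside $I$, with $\chi(t_0)=1$ and $\dot\chi(t_0)>0$ at some $t_0\in I$. On this event, replace the rates by
$$\mu'=\chi\mu,\qquad\beta'=\beta+(\chi-1)\mu+\frac{\dot\chi}\chi,\qquad p'=\frac{c}{\chi\beta'},\qquad\gamma'=\alpha\beta'.$$

The new system satisfies the assumptions with a larger $K$. It has the same $a$, $b$ and $\alpha$. Its coefficient $c'=c/\chi$ equals $c$ at time $0$ and wherever $\dot\alpha\ne0$. By Lemma 1, the law of the recorded spikes is unchanged. At $t_0$, however, $\mu'=\mu$ and $\beta'>\beta$, so the expectation of $r(t_0)/s(t_0)$ has strictly decreased. ∎

## III. General branching

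### A. Model

Is this effect peculiar to exponential lifetimes? In this section the branching mechanism is constant in time, but its form is unknown.

A spike at time $t$ directly triggers spikes at the times $t+\tau$, $\tau\in\xi$. The *offspring process* $\xi$ is a finite point process on $(0,\infty)$, drawn independently for each spike. Its mean measure is assumed to have a density $h$, with
$$\rho=\int_0^\infty h\,d\tau<1,\qquad P(|\xi|\ge2)>0 .$$
This includes linear Hawkes processes [16] and pumped branching with any lifetime distribution. For the model of Sec. II, $\rho=\beta/\mu$ and $r/s=(1-\rho)/(1+\rho)$.

Given a rate $\gamma(t)$, $t\in\mathbb R$, spontaneous spikes form a Poisson process. The rate is bounded by a constant and is independent of the offspring processes. Each spike is recorded independently with a constant probability $p\in(0,1]$, and there is no background. Two classes are considered.

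- **Class A (transient input).** The rate $\gamma$ is deterministic and constant up to some unknown time, but it is not almost everywhere constant on $\mathbb R$.
- **Class B (stationary input).** The rate $\gamma$ is a stationary process with continuous paths, whose Fourier transforms are supported in a fixed, unknown bounded interval. Its power spectrum $S$, the spectral measure of its covariance, has infinite support. Both $|\xi|$ and $\max\xi$ have an exponential moment, with $\max\emptyset=0$.

An example of an input in class B is a random telegraph signal smoothed with a Fejér kernel.

**Theorem 2.** *Within class A, and within class B, the law of the recorded spike train on $\mathbb R$ determines $p$, the law of $\xi$, and the input. The input is determined almost everywhere in class A and in law in class B. In class B, the correlation functions of order at most four already determine $p$ and $\rho$.*

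As in multichannel blind deconvolution [17], the unknown input is cancelled by comparing different responses to it. What remains is a normalised response $Y$, and the branching structure then fixes the missing scale.

### B. A ratio that returns the recording probability

Let $u$ be piecewise continuous, of compact support and with values in $[-\varepsilon,0]$, where $\varepsilon\in(0,1]$ may be arbitrarily small. Let $1+x(t)$ be the expectation of $\prod(1+u)$ over the recorded spikes of an avalanche started by a spike at $t$. Let $g(t)$ be the same expectation with the starting spike left out. Then
$$1+x=(1+pu)\,g,\qquad g(t)=\mathbb E\prod_{\tau\in\xi}\bigl(1+x(t+\tau)\bigr),\qquad G[u]=\mathbb E\exp\int\gamma x\,dt. \tag{11}$$

Write $(h\star x)(t)=\int h(\tau)x(t+\tau)\,d\tau$ and $H=\sum_{n\ge1}h^{*n}$. A first-moment bound gives $|x|\le p(|u|+H\star|u|)$. So $x$ is integrable and vanishes to the right of the support of $u$. Define
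$$Y=(x-h\star x)/p,\qquad\text{so that}\qquad h\star x=pH\star Y. \tag{12}$$
By dominated convergence, as $\lambda\downarrow0$,
$$Y[\lambda u]/\lambda\to u,\qquad \bigl(g[\lambda u]-1\bigr)/\lambda\to pH\star u. \tag{13}$$

**Lemma 3.** *The map $u\mapsto Y$, with $Y$ known almost everywhere, determines $p$ and the law of $\xi$.*

*Proof.* By Eq. (11),
$$Y=ug+Z,\qquad Z=(g-1-h\star x)/p .$$
The functions $g$ and $h\star x$ are continuous, because their increments are bounded by $\int h(\tau)|x(t+\tau)-x(t'+\tau)|\,d\tau$. Their values at $t$ depend only on $u$ to the right of $t$. Varying $u$ to the left of $t$ in
$$Y(t-)=u(t-)g(t)+Z(t)$$
therefore yields $g(t)$ and $Z(t)$ separately. Eq. (13) then yields the kernel $\Psi=pH$. By Eq. (12), wherever $Z\ne0$,
$$p=\frac{g-1-\Psi\star Y}{Z},\qquad\text{and then}\qquad\frac{\rho}{1-\rho}=\frac1p\int\Psi\,d\tau . \tag{14}$$

To see that $Z$ is not identically zero, note that
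$$pZ(0)=\mathbb E\Bigl[\prod_{\tau\in\xi}\bigl(1+x(\tau)\bigr)-1-\sum_{\tau\in\xi}x(\tau)\Bigr].$$
Since $-1\le x\le0$, the bracket is nonnegative, and it is positive when two of the $x(\tau)$ are nonzero. For $u=-\varepsilon\mathbf 1_{[0,R]}$ one has $x\le-p\varepsilon$ on $[0,R]$. Hence $Z(0)>0$ for large $R$. So $p$ is determined, and by Eq. (11) so is $x$.

For the law of $\xi$, let $f$ be a step function on $[0,R]$ with values in $[-p\varepsilon,-\rho p\varepsilon]$, extended by zero. Put $\Phi(t)=\mathbb E\prod_{\tau\in\xi}(1+f(t+\tau))$, which is continuous and lies in $[1-\rho p\varepsilon,1]$. Then
$$u=\frac1p\Bigl(\frac{1+f}{\Phi}-1\Bigr)\mathbf 1_{[0,R]}$$
is an admissible test function. On $[0,\infty)$, both $f$ and $x$ solve the first two equations of (11). These define a contraction with constant $\rho$ in the uniform norm, so $x=f$ there.

A second system with the same $Y$ has the same $x$ and $g$ for this $u$. It therefore has the same value of $\mathbb E\prod_{\tau\in\xi}(1+f(\tau))=g(0)$. The joint generating functions of the counts of $\xi$ in finitely many intervals thus agree on an open box, and the laws of $\xi$ coincide. ∎

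It remains to show that the spike train determines $Y$.

### C. Transient input

Write $\gamma=\gamma_-+\tilde\gamma$, where $\gamma_-$ is constant and $\tilde\gamma$ vanishes on a left half-line. Shifting the test function gives
$$\ln G[u(\cdot-t')]=\gamma_-\int x\,dt+\int\tilde\gamma(t+t')\,x(t)\,dt .$$
The last term vanishes for very negative $t'$, so the two terms are determined separately.

Multiply the last term by $e^{-\theta t'}$, with $\theta>0$, and integrate over $t'$. All integrals converge absolutely, and by Eq. (12) the result is
$$J(\theta)\int e^{\theta t}Y(t)\,dt,\qquad J(\theta)=\frac{p\int e^{-\theta t}\tilde\gamma(t)\,dt}{1-\int e^{-\theta\tau}h(\tau)\,d\tau}.$$
The limit (13) determines $J$. This function is analytic and not identically zero, so its zeros are isolated. The Laplace transform of $Y$ is therefore determined, and so is $Y$.

Lemma 3 gives $p$ and the law of $\xi$. Then $J$ gives $\tilde\gamma$, and $\gamma_-\int x\,dt$ gives $\gamma_-$. This proves Theorem 2 in class A.

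### D. Stationary input

#### 1. Expansion in frequencies

Since $\rho<1$, there are $z>1$ and $\eta>0$ with $\mathbb E[e^{\eta(1+\max\xi)}z^{|\xi|}]\le z$. By induction over generations, the sum of $1+\max\xi$ over all spikes of an avalanche has an exponential moment. So do the size and the duration of the avalanche.

Let $M_n$ be the $n$th factorial moment measure of the recorded spikes of an avalanche started at time $0$. Its Fourier transform $X_n(\omega)=\int e^{i\omega\cdot\tau}M_n(d\tau)$ is real-analytic on $\mathbb R^n$. The function $X_1(\omega)=p/(1-\int e^{i\omega\tau}h\,d\tau)$ has no zeros. For small $\varepsilon$,
$$x(t)=\sum_{n\ge1}\frac1{n!}\int\prod_{j=1}^nu(t+\tau_j)\,M_n(d\tau).$$
By Eq. (12), $Y$ has an expansion of the same form, whose kernels have the Fourier transforms
$$X_n(\omega)\big/X_1(\omega_1+\dots+\omega_n). \tag{15}$$
It suffices to determine these functions for $n\ge2$.

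Expanding the logarithm of $G$ in Eq. (11) gives the factorial cumulants of the recorded spike train,
$$C(u_1,\dots,u_n)=\sum_{\mathcal P}\operatorname{cum}\Bigl(\int\gamma x_B\,dt:\ B\in\mathcal P\Bigr), \tag{16}$$
$$x_B(t)=\int\prod_{j\in B}u_j(t+\tau_j)\,M_{|B|}(d\tau).$$
The sum is over partitions $\mathcal P$ of the indices. Because $\gamma$ is bounded and the $M_n$ are finite, the identity extends to complex Schwartz functions $u_j$.

Let $[-\Lambda,\Lambda]$ contain the input frequencies of both systems being compared. Take $u_j(t)=\int f_j(\omega)e^{i\omega t}d\omega$, where $f_j\ge0$ is a narrow smooth bump that is positive at $\omega_j$. Then $x_B$ contains only frequencies near $\omega_B=\sum_{j\in B}\omega_j$. Hence *a partition contributes nothing if one of its blocks has $|\omega_B|>\Lambda$*, once the bumps are narrow enough.

#### 2. One block

For $n\ge2$, the one-block term of Eq. (16) is
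$$2\pi\,\mathbb E[\gamma]\int_{\sum\omega_j=0}X_n\prod_jf_j .$$
On a nonempty open subset of the hyperplane $\sum\omega_j=0$, every nonempty proper subset $B$ has $|\omega_B|>\Lambda$. There no other term contributes, and shrinking the bumps determines $\mathbb E[\gamma]X_n$. By analyticity it is determined on the whole hyperplane. The one-block term can therefore be subtracted from Eq. (16) for all test functions.

#### 3. Two blocks

For two test functions $u_0,u_1$, the remainder is $4\pi^2\int f_0(-\Omega)f_1(\Omega)\,\tilde S(d\Omega)$, where $\tilde S=|X_1|^2S$. Thus $\tilde S$ is determined. It has the same support as $S$.

Now take $n+1$ test functions $u_0,\dots,u_n$. Fix a point in the support of $\tilde S$, let $\omega_1+\dots+\omega_n$ equal this point, and let $\omega_0$ be its negative. Require $|\omega_B|>\Lambda$ for every nonempty proper subset $B$ of $\{1,\dots,n\}$. This holds on a nonempty open subset of the slice on which the sum is fixed.

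A partition with several blocks has a block that omits $0$, and it contributes only if this block is all of $\{1,\dots,n\}$. The remainder is therefore
$$4\pi^2\int\tilde S(d\Omega)\,f_0(-\Omega)\int_{\omega_1+\dots+\omega_n=\Omega}\frac{X_n(\omega)}{X_1(\Omega)}\prod_{j=1}^nf_j(\omega_j).$$
Divide by the same expression with the ratio replaced by $1$, which is known and positive, and shrink the bumps. This determines (15) on an open subset of the slice, and by analyticity on the whole slice.

The support of $\tilde S$ is bounded and infinite, so it has an accumulation point. Analyticity in $\omega_1$ now determines (15) on all of $\mathbb R^n$. Hence $Y$ is determined, and Lemma 3 gives $p$ and the law of $\xi$.

#### 4. The input and the order of the correlations

All $X_n$ are now known. Every $x_B$ has a smooth, compactly supported Fourier transform, and every function $\phi$ of this kind is an $x_{\{j\}}$ for a suitable complex $f_j$. By induction on $n$, the finest partition in Eq. (16) gives all joint cumulants of the bounded variables $\int\gamma\phi\,dt$. These determine the law of $\gamma$.

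Finally, correlations of order at most four give the kernels of $Y$ up to order three. As in Lemma 3, these give $g$ and $Z$ up to second order in $u$. The second-order term of $pZ(0)$ is the expected sum of $x_1(\tau)x_1(\tau')$ over pairs of points of $\xi$, where $x_1=p(u+H\star u)$. It is positive for $u=-\varepsilon\mathbf 1_{[0,R]}$ and large $R$. So the second-order terms of numerator and denominator in Eq. (14) already give $p$, and then $\rho$. ∎

Some fluctuation of the input is needed in Theorem 2, by Sec. II C. The condition $P(|\xi|\ge2)>0$ is needed too. If $|\xi|\le1$, every avalanche is a chain, and its recorded spikes form a fully recorded chain with a different input.

## IV. Relation to experimental data

### A. Transitions between brain states

Theorem 1 answers the question of [2] about transitions. It applies to any window, however short, because the past enters only through $N_0$.

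Suppose that the rates move smoothly from one set of constant values to another, and that $\alpha$ is constant on no subinterval of the transition. The spike statistics within the transition then determine both $\gamma/s$ and $r/s$ throughout it, including at its two ends. They thus decide which of the two has changed, and they give the values in the two adjacent steady states. By Eq. (3), neither steady state reveals these values on its own.

### B. Estimation from one recording

Suppose that $n$ windows of length $T$ are observed. They may be independent trials, or consecutive pieces of one recording that is stationary and ergodic under the shift by $T$.

Let $\mathcal C$ be the set of laws of $(\Theta,N_0)$ that satisfy Sec. II A with a given $K$ and whose paths have $K$-Lipschitz derivatives. Let $\hat P_n\in\mathcal C$ minimise the Prokhorov distance between its law of recorded spikes and the empirical law of the $n$ windows.

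**Corollary.** *If the true law lies in $\mathcal C$ and $P(\mathcal V)=1$, then $\hat P_n$ converges weakly to it, almost surely.*

*Proof.* The set $\mathcal C$ is weakly compact, by the Arzelà–Ascoli theorem and the moment bound on $N_0$. For $u$ with values in $[-1,0]$, $W[u]$ is a bounded continuous function of $(\Theta,N_0)$. The law of the recorded spikes therefore depends continuously on the element of $\mathcal C$.

The empirical law converges almost surely to the true spike law, so the spike law of $\hat P_n$ does as well. Every limit point of $\hat P_n$ thus has the true spike law, and it equals the true law by Theorem 1. ∎

In particular, the distribution of the instantaneous degree of criticality can be estimated consistently from one subsampled recording, without stimulus times or time bins.

## V. Conclusion

A subsampled pumped branching process in a steady state gives only an upper bound on $r/s$. With smooth, bounded rates and a clustering coefficient that is nowhere locally constant, the same kind of recording determines the joint law of all hidden rates. For the two input classes of Sec. III, a time-independent branching mechanism is determined even when its form is unknown. The fluctuations that analyses usually avoid or subtract therefore carry the information that the steady state lacks.

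The results concern identifiability and consistency, and no rate of convergence is proved. The proofs use high-order correlations and analytic continuation, so sparse recordings may require much data. Subsampling that depends on the connectome, and rates that respond to the activity of the circuit, are not covered.

## Appendix A: Derivation of Lemma 1

Condition on $(\Theta,N_0)$. Let $g(t)\in(0,1]$ be the expectation of $\prod(1+u)$ over the recorded spikes in $(t,T]$ that descend from one particle alive at $t$. The backward equation is
$$-\dot g=\mu(1-g)+\beta\bigl((1+pu)g^2-g\bigr),\qquad g(T)=1.$$
Independence of the avalanches gives the conditional generating functional
$$W[u]=g(0)^{N_0}\exp\int_0^T\bigl[\nu u+\gamma\bigl((1+pu)g-1\bigr)\bigr]dt .$$

With $g=1/(1-z)$, the backward equation becomes $-\dot z=cu-rz+\mu z^2$. This is Eq. (1) for $z=c\zeta$. It can also be written as $\beta(pu+z)=-\dot z+\mu z(1-z)$, so that
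$$\gamma\bigl((1+pu)g-1\bigr)=\alpha\,\frac{\beta(pu+z)}{1-z}=\alpha\frac d{dt}\ln(1-z)+\alpha\mu z .$$
Integration by parts, with $z(T)=0$, gives Eq. (2). ∎

## Appendix B: Derivation of Lemma 2

*Bounds.* The coefficients of $\Pi_t$ are bounded in terms of $K$, and $K^{-2}\le c\le K$. The function $1/c$ solves $\dot w=\Pi_t(w)$. Let $u$ and $e$ be complex functions of modulus at most $2\varepsilon$. For small $\varepsilon$, Gronwall's inequality shows that the solution of
$$\dot v=u+\Pi_t(v+e),\qquad v(T)=1/c(T), \tag{B1}$$
exists on $[0,T]$ and satisfies $|v-1/c|\le C\varepsilon$, with $C$ depending only on $K$ and $T$. The same holds for Eq. (5), whose solution depends continuously on $(u,\sigma)$ and on the rates. Choose $\varepsilon<1$ so small that always $|c(v+e)-1|<1/2$ and $|\ln(cv)|\le1/K$.

If $e$ is smooth with compact support in $(0,T)$, then $w=v+e$ solves Eq. (4) for the test function $u+\dot e$. Eq. (2) becomes
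$$\begin{aligned}\ln W[u+\dot e]={}&-\bigl(N_0+\alpha(0)\bigr)\ln\bigl(c(0)v(0)\bigr)\\&+\int_0^T\bigl[\nu u-\dot\nu e+\alpha\mu-\alpha b(v+e)-\dot\alpha\ln\bigl(c(v+e)\bigr)\bigr]dt.\end{aligned} \tag{B2}$$
Take this as the definition of $W[u+\dot e]$ when $u+\dot e$ leaves $[-1,0]$. The right-hand side does not contain $\dot e$. Hence $|W|\le C'e^{N_0/K}$, however fast $e$ varies. The same bound holds for Eq. (6).

*Continuation.* Let $u$ and $e$ be real, with uniform norms below $\varepsilon$. Put $u_\lambda=-(1-\lambda)\varepsilon/2+\lambda u$ and $e_\lambda=\lambda e$. By analytic dependence of (B1) on parameters and the bound above, $\mathbb E\,W[u_\lambda+\dot e_\lambda]$ is holomorphic in a complex neighbourhood of $[0,1]$.

For small real $\lambda$, the function $u_\lambda+\dot e_\lambda$ takes values in $[-1,0]$. There Lemma 1 applies, and the two systems agree. By the identity theorem they agree at $\lambda=1$.

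*Averaging.* Divide $[0,T]$ into $n$ equal cells. In each cell, let $e_n=j\delta$ on a subinterval whose length is the integral of $\pi_j$ over the cell. Smooth $e_n$ on a set of vanishing measure, keeping $0\le e_n\le4\delta$ and making its support compact in $(0,T)$. These functions are deterministic. For every continuous $F$,
$$\int_t^TF\bigl(\tau,e_n(\tau)\bigr)\,d\tau\longrightarrow\int_t^T\sum_j\pi_j(\tau)F(\tau,j\delta)\,d\tau \tag{B3}$$
uniformly in $t$.

Let $v_n$ solve (B1) with $e=e_n$, and let $v$ solve Eq. (5). Applying (B3) to $F(\tau,e)=\Pi_\tau(v(\tau)+e)$ gives
$$|v_n(t)-v(t)|\le o(1)+C''\int_t^T|v_n-v|\,d\tau .$$
So $v_n\to v$ uniformly, in every environment. A second application of (B3), to the integrand of (B2), gives $W[u+\dot e_n]\to W[u,\sigma]$. Dominated convergence completes the proof. ∎
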